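\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\real}{\mathbb{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\WW}{\mathbf{W}}
\newcommand{\GG}{\mathbf{G}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\rend}{\hfill$\maltese$}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{thm}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{Def}[lemma]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[lemma]{Remark}

\title[Triangular equations \& a model ReLU network]{Row norms, column sums \& power series for critical points of a shallow ReLU network}
\author{Claude}
\date{Autonomous unpublished manuscript}

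\begin{document}

\begin{abstract}
Arjevani and Field showed that three families of critical points (types A, I and II), which arise when a two-layer ReLU network with $k$ neurons is fitted to an orthonormal teacher, are given by convergent power series in $1/\sqrt{k}$. We give a short proof that treats the three families together. In coordinates built from row norms and column sums, the critical point equations are triangular up to an error of order $1/k$. The diagonal of this one system gives existence, uniqueness and convergence, and forward substitution gives all the coefficients listed by Arjevani and Field. No numerical input or preliminary approximate solution is needed. The asymptotics of the loss follow from one further identity.
\end{abstract}

\maketitle

\section{Introduction}

A two-layer ReLU network trained on the output of another network of the same shape is one of the simplest models in which gradient descent can fail. Safran \& Shamir~\cite{SS} proved, with computer assistance, that for Gaussian inputs and an orthonormal teacher with $k$ neurons the loss has spurious local minima when $6\le k\le 20$. Arjevani \& Field~\cite{AF} used symmetry to construct three families of critical points for all large $k$. Their main theorem represents the family of type II by convergent power series in $1/\sqrt{k}$ and gives ten initial coefficients. Companion results cover types A and I. These series underlie the Hessian analysis in~\cite{AF20}, where the critical points are shown to be local minima.

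The proof for type II in~\cite[\S 8]{AF} has two stages. First, starting from an ansatz suggested by numerics, the initial coefficients are found from an auxiliary system, the \emph{consistency equations}, using more than thirty expansions of norms, angles and related terms. Then the truncated series are substituted in the gradient equations and the implicit function theorem is applied to the remainders. This requires a $5\times 5$ linear map to be invertible; the corresponding computation is written out for type A only. Each type needs its own calculation.

Later constructions follow the same strategy~\cite[\S 4.1]{AF21}, \cite[Appendix A]{AF22}. The curve selection lemma shows that critical points already known to exist for infinitely many $k$ give rise to Puiseux series~\cite{AF22,Arj}, but it does not supply their existence, the exponent or the coefficients. Huang, Loureiro \& Sarao Mannelli~\cite{HLS} study block-symmetric minima through fixed point equations for the overlaps between weights.

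In this article the calculation is shortened by a change of variables. More precisely,
\begin{itemize}
\item[---] We expand the gradient once, at an arbitrary matrix within $O(1/k)$ of a diagonal matrix of signs. The signs do not appear in the result, so it serves for all three types.
\item[---] We describe a matrix with the required symmetry by its row norms, its column sums and one entry. The critical point equations become triangular, with diagonal $1,1,\frac{\pi}{2},1,\frac{\pi}{2}-1$.
\item[---] We obtain existence and convergence without expanding about an approximate solution. The coefficients are read off afterwards from the same five equations.
\end{itemize}

Several ingredients come from earlier work. The restriction to a fixed point space, the special role of the column sums, and the use of the analytic implicit function theorem at $k=\infty$ are from~\cite{AF}. Splitting the ReLU into a linear and an even part is a known device~\cite{ZGJ}; it is combined with norm and direction variables, and with the function $H$ below, in~\cite{ZGBL}. What is added here is the uniform expansion and the triangular form.

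\subsection{Student-teacher model}
Let $\sigma(x)=\max(x,0)$, and let $M(k,k)$ be the space of real $k\times k$ matrices. Write $\ww^1,\dots,\ww^k$ for the rows of $\WW=[w_{ij}]\in M(k,k)$ and $\vv^1,\dots,\vv^k$ for the rows of the identity matrix. The objective function is
\[
\FF(\WW)=\frac12\,\mathbb{E}_{\xx\sim\mathcal{N}(0,I_k)}\Big(\sum_{i=1}^k\sigma(\ww^i\xx)-\sum_{i=1}^k\sigma(\vv^i\xx)\Big)^2 .
\]
The group $\Delta S_{k-1}$ permutes the first $k-1$ rows and columns simultaneously. The matrices it fixes are
\begin{equation}\label{eq:form}
\WW=\begin{bmatrix}
\xi_1&\cdots&\xi_2&\xi_3\\
\vdots&\ddots&\vdots&\vdots\\
\xi_2&\cdots&\xi_1&\xi_3\\
\xi_4&\cdots&\xi_4&\xi_5
\end{bmatrix}.
\end{equation}

\begin{Def}\label{def:types}
Suppose given, for all large $k$, a critical point of $\FF$ of the form~\eqref{eq:form}, with $\xi_2,\xi_3,\xi_4=O(k^{-1})$. The family is of
\begin{enumerate}
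\item \emph{type II} if $(\xi_1,\xi_5)=(1,-1)+O(k^{-1})$;
\item \emph{type I} if $(\xi_1,\xi_5)=(-1,1)+O(k^{-1})$;
\item \emph{type A} if $\xi_1=\xi_5=-1+O(k^{-1})$ and $\xi_2=\xi_3=\xi_4$.
\end{enumerate}
\end{Def}

The families of~\cite[\S 8]{AF} satisfy these conditions. We show that, for large $k$, there is only one family of each type, so the terminology agrees with that of~\cite{AF}.

\subsection{Outline of paper and main results}
Section~\ref{sec:prelim} fixes notation and states the two results we quote: the Cho--Saul formula and the analytic implicit function theorem. Section~\ref{sec:grad} gives the expansion of the gradient. In Section~\ref{sec:tri} we derive and solve the triangular system. Section~\ref{sec:asym} contains the resulting series, starting with the main theorem of~\cite{AF}.

\medskip
\noindent{\bf Theorem} (Theorem~\ref{thm:II}).
\emph{There is a family of critical points of type II, unique for large $k$. For large $k$ it is given by convergent series}
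\begin{gather*}
\xi_1=1+\sum_{j\ge4}c_jk^{-\frac j2},\qquad \xi_2=\sum_{j\ge4}e_jk^{-\frac j2},\qquad \xi_5=-1+\sum_{j\ge2}d_jk^{-\frac j2},\\
\xi_3=\sum_{j\ge2}f_jk^{-\frac j2},\qquad \xi_4=\sum_{j\ge2}g_jk^{-\frac j2},
\end{gather*}
\emph{with coefficients independent of $k$. The first two coefficients of each sum are those listed in Theorem~\ref{thm:II}.}
\medskip

The series for types A and I are in Propositions~\ref{prop:A} and~\ref{prop:I}, and the critical values are estimated in Theorem~\ref{thm:loss}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation \& conventions}
Set $\mu=\frac\pi2-1$. For $\WW\in M(k,k)$ with non-zero rows, define
\begin{gather*}
r_i=\|\ww^i\|,\qquad \uu^i=\ww^i/r_i=(u_{ij}),\qquad q_{ij}=\ip{\uu^i}{\uu^j},\qquad \beta_i=\sqrt{1-u_{ii}^2},\\
R=\sum_i(r_i-1),\qquad \zz=(z_1,\dots,z_k)=\frac\pi2\sum_i(\ww^i-\vv^i).
\end{gather*}
Thus $\beta_i^2=\sum_{j\ne i}u_{ij}^2$, and column $\ell$ of $\WW$ has sum $1+\frac2\pi z_\ell$.

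``Analytic'' means real analytic. We use the implicit function theorem in the following form~\cite{KP}. Let $\Phi$ be an analytic map from a neighbourhood of $(\pp_0,0)\in\real^N\times\real$ to $\real^N$, with $\Phi(\pp_0,0)=0$ and $D_\pp\Phi(\pp_0,0)$ invertible. Then, near $(\pp_0,0)$, the zero set of $\Phi$ is the graph of an analytic map $s\mapsto\pp(s)$.

\subsection{Formulas for $\FF$ and its gradient}
Let $H(q)=\sqrt{1-q^2}+q\arcsin q$. This function is even and $C^1$ on $[-1,1]$, with $H'=\arcsin$ and $H(1)=1+\mu$. If $\ww,\vv\ne0$ and $q$ is the cosine of the angle between them, the formula of Cho \& Saul~\cite[\S 2]{CS} reads
\[
2\pi\,\mathbb{E}\big(\sigma(\ww\xx)\sigma(\vv\xx)\big)=\frac\pi2\ip{\ww}{\vv}+\|\ww\|\|\vv\|H(q).
\]
Expanding the square in the definition of $\FF$ gives
\begin{equation}\label{eq:F}
4\pi\FF(\WW)=\frac2\pi\|\zz\|^2+\sum_{i,j}r_ir_jH(q_{ij})-2\sum_{i,j}r_iH(u_{ij})+k(k+\mu).
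\end{equation}
The $\ww$-gradient of $\|\ww\|\|\vv\|H(q)$ is $\arcsin(q)\,\vv+\|\vv\|\sqrt{1-q^2}\,\ww/\|\ww\|$. Hence the matrix $\GG=[G_{i\ell}]=2\pi\,\mathrm{grad}(\FF)(\WW)$ has entries
\begin{equation}\label{eq:G}
G_{i\ell}=z_\ell+\sum_j\arcsin(q_{ij})\,w_{j\ell}-\arcsin(u_{i\ell})+u_{i\ell}\sum_j\Big(r_j\sqrt{1-q_{ij}^2}-\sqrt{1-u_{ij}^2}\Big).
\end{equation}
The radial component $P_i=\sum_\ell G_{i\ell}u_{i\ell}$ of row $i$ is
\begin{equation}\label{eq:P}
P_i=\ip{\zz}{\uu^i}+\sum_j r_jH(q_{ij})-\sum_jH(u_{ij}).
\end{equation}

\section{The gradient near a diagonal matrix of signs}\label{sec:grad}

Call $\WW\in M(k,k)$ \emph{nearly diagonal} if $|w_{ii}|=1+O(k^{-1})$ for all $i$ and $w_{ij}=O(k^{-1})$ for all $i\ne j$. Here $k\to\infty$ and the bounds are uniform in $i,j$. The constants in this section depend only on those bounds. For such matrices, and $i\ne j$,
\[
r_i-1,\ u_{ij},\ q_{ij},\ \beta_i^2=O(k^{-1}),\qquad u_{ij}=w_{ij}+O(k^{-2}),\qquad R=O(1).
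\]

\begin{lemma}\label{lem:exp}
If $\WW$ is nearly diagonal and $\ell\ne i$, then
\begin{align}
G_{i\ell}&=z_\ell+(\mu+R-\beta_i)\,w_{i\ell}+\sum_{j\ne i}q_{ij}w_{j\ell}+O(k^{-2}),\label{eq:Gexp}\\
P_i&=\ip{\zz}{\uu^i}+R+\mu(r_i-1)+\frac\mu2\beta_i^2-\frac13\beta_i^3+\frac12\sum_{j\ne i}q_{ij}^2+O(k^{-2}).\label{eq:Pexp}
\end{align}
\end{lemma}

\begin{proof}
In~\eqref{eq:G} we have $\arcsin(q_{ii})=\frac\pi2$, and every other arcsine equals its argument up to $O(k^{-3})$. In the last sum, the term $j=i$ is $-\beta_i$ and the other terms are $r_j-1+O(k^{-2})$. So that sum is $R-\beta_i+O(k^{-1})$. This proves~\eqref{eq:Gexp}.

For small $q$ and small $\beta\ge0$ we have $H(q)=1+\frac12q^2+O(q^4)$ and
\[
H\big(\pm\sqrt{1-\beta^2}\big)=\beta+\sqrt{1-\beta^2}\Big(\frac\pi2-\arcsin\beta\Big)=\frac\pi2-\frac\pi4\beta^2+\frac13\beta^3+O(\beta^4).
\]
Since $\sum_{j\ne i}u_{ij}^2=\beta_i^2$, it follows that
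\begin{equation}\label{eq:D}
D_i:=k+\mu-\sum_jH(u_{ij})=\frac\mu2\beta_i^2-\frac13\beta_i^3+O(\beta_i^4).
\end{equation}
Also $\sum_jr_jH(q_{ij})=k+R+\mu r_i+\frac12\sum_{j\ne i}q_{ij}^2+O(k^{-2})$. Substituting in~\eqref{eq:P} gives~\eqref{eq:Pexp}.
\end{proof}

\section{Critical point equations in triangular form}\label{sec:tri}

We treat types I and II together; type A is obtained in Section~\ref{sec:A} by omitting three equations. Set $n=k-1$ and $t=s^2=1/n$, with $s>0$. Let $\eps$ be the limit of $\xi_1$, and put $a=1-\eps$, $b=1+\eps$. Thus
\[
(\eps,a,b)=(1,0,2)\ \text{ for type II},\qquad (\eps,a,b)=(-1,2,0)\ \text{ for type I}.
\]
In both cases $ab=0$, $\eps b=b$ and $b^2=2b$.

\subsection{Coordinates on the fixed point space}
Lemma~\ref{lem:exp} suggests taking $\zz$ and $R$ as unknowns. For $\WW$ of the form~\eqref{eq:form}, define $\pp=(y_1,\rho,g,y_2,\kappa)\in\real^5$ by
\[
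z_1=ty_1,\qquad R=t\rho,\qquad \xi_4=tg,\qquad z_k=ty_2,\qquad r_k=1+t\kappa .
\]
The matrix can be recovered from $\pp$ by taking two square roots. Its upper left $n\times n$ block has the eigenvalue $m=\xi_1+(n-1)\xi_2$ once and the eigenvalue $\lambda=\xi_1-\xi_2$ with multiplicity $n-1$. Summing the squares of the entries of the block gives $n(r_1^2-\xi_3^2)=m^2+(n-1)\lambda^2$. Put $e=\frac2\pi y_1-g$. If $\lambda$ has sign $\eps$ and $\xi_5$ has sign $-\eps$, we find in turn
\begin{equation}\label{eq:chart}
\begin{aligned}
m&=1+te, & r_1&=1+t^2(\rho-\kappa),\\
\xi_5&=-\eps\sqrt{(1+t\kappa)^2-tg^2}, & \xi_3&=t\big(1+\tfrac2\pi ty_2-\xi_5\big),\\
\lambda&=\eps\sqrt{(r_1^2-\xi_3^2-tm^2)/(1-t)},\qquad & \xi_2&=t(m-\lambda),\qquad \xi_1=\lambda+\xi_2 .
\end{aligned}
\end{equation}
Conversely, for $\pp$ bounded and $k$ large, these formulas and $\xi_4=tg$ define a matrix $\WW(\pp,s)$ with coordinates $\pp$.

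Both radicands equal $1$ at $t=0$, so the $\xi_i$ are analytic in $(\pp,t)$ near $t=0$. We have $\lambda=\eps+\eps t^2(\rho-\kappa-b-e)+O(t^3)$ and
\begin{equation}\label{eq:xi}
\begin{aligned}
\xi_1&=\eps+at+ct^2+O(t^3),\qquad & \xi_2&=at+et^2+O(t^3),\\
\xi_5&=-\eps+dt+O(t^2), & \xi_3&=bt+\big(\tfrac2\pi y_2-d\big)t^2+O(t^3),
\end{aligned}
\end{equation}
where
\[
c=ae+\eps(\rho-\kappa-b),\qquad d=\eps\big(\tfrac12g^2-\kappa\big).
\]
In particular, $\WW(\pp,s)$ is nearly diagonal.

\subsection{The five equations}
By~\eqref{eq:G}, if $\WW$ has the form~\eqref{eq:form} then so does $\GG$. If the off-diagonal entries of $\GG$ vanish, then $P_i=G_{ii}u_{ii}$, and $u_{ii}\ne0$ for large $k$. Hence $\WW(\pp,s)$ is a critical point if and only if
\[
\Phi(\pp,s):=t^{-1}\big(G_{12},\,P_1,\,G_{k1},\,G_{1k},\,P_k\big)=0 .
\]

\begin{prop}\label{prop:tri}
Uniformly for bounded $\pp$, we have $\Phi(\pp,s)=L(\pp,s)+O(s^2)$, where
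\begin{align*}
L_1&=y_1+a(\mu-as),\\
L_2&=y_1+\rho+\tfrac\mu2a^2-\tfrac13a^3s,\\
L_3&=y_1+\tfrac\pi2g-b-sg|g|,\\
L_4&=y_2-\eps g+\tfrac\pi2b,\\
L_5&=gy_1-\eps y_2+\rho+\mu\kappa+\tfrac\mu2g^2-\tfrac13s|g|^3+\tfrac12(g-b)^2 .
\end{align*}
Near any point $(\pp,0)$ with $g>0$, the map $\Phi$ extends to an analytic function of $(\pp,s)$, and $\Phi-L$ is divisible by $s^2$.
\end{prop}

\begin{proof}
Since $\|\ww^1-\ww^2\|^2=2\lambda^2$, we have $\ip{\ww^1}{\ww^2}=r_1^2-\lambda^2$. Also $\ip{\ww^1}{\ww^k}=m\xi_4+\xi_3\xi_5$. So $q_{12}$ and $q_{1k}$ are analytic in $(\pp,t)$, and
\begin{equation}\label{eq:q}
q_{12}=O(t^2),\qquad q_{1k}=t(g-b)+O(t^2).
\end{equation}
Next, $r_k^2\beta_k^2=tg^2$ and $r_1^2\beta_1^2=t(1-t)(m-\lambda)^2+\xi_3^2$. The latter has leading term $4t$ for type I and $4t^2$ for type II. Hence
\begin{equation}\label{eq:beta}
\beta_1=(as+bt)\big(1+O(t)\big),\qquad \beta_k=s|g|\big(1+O(t)\big),
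\end{equation}
where both factors $1+O(t)$ are analytic in $(\pp,t)$.

Write $\equiv$ for equality up to $O(t^2)$. The sums that occur in Lemma~\ref{lem:exp} are
\begin{align*}
\textstyle\sum_{j\ne1}q_{1j}w_{j2}&=q_{12}(m-\xi_2)+q_{1k}\xi_4\equiv0,\\
\textstyle\sum_{j\ne k}q_{kj}w_{j1}&=q_{1k}m\equiv t(g-b),\\
\textstyle\sum_{j\ne1}q_{1j}w_{jk}&=(n-1)q_{12}\xi_3+q_{1k}\xi_5\equiv-\eps t(g-b),
\end{align*}
and
\begin{align*}
\ip{\zz}{\uu^1}&=(z_1m+z_k\xi_3)/r_1\equiv ty_1, & \textstyle\sum_{j\ne1}q_{1j}^2&\equiv0,\\
\ip{\zz}{\uu^k}&=(nz_1\xi_4+z_k\xi_5)/r_k\equiv t(gy_1-\eps y_2), & \textstyle\sum_{j\ne k}q_{kj}^2&\equiv t(g-b)^2 .
\end{align*}
Substitute these, together with~\eqref{eq:beta} and $(w_{12},w_{k1},w_{1k})\equiv t(a,g,b)$, in the lemma. Then~\eqref{eq:Gexp} gives $L_1,L_3,L_4$ and~\eqref{eq:Pexp} gives $L_2,L_5$.

Now suppose $g>0$. By~\eqref{eq:beta}, $\beta_1$ and $\beta_k$ extend analytically to $s=0$. Hence so do $\sqrt{1-u_{ii}^2}=\beta_i$ and $\arcsin(u_{ii})=\pm(\frac\pi2-\arcsin\beta_i)$. For $i\ne j$, the functions $q_{ij}$ and $u_{ij}$ are analytic and vanish at $s=0$, while $q_{ii}=1$. So every summand in~\eqref{eq:G} and~\eqref{eq:P} is analytic in $(\pp,s)$. Equal summands occur with multiplicities that are polynomials in $n=s^{-2}$. Therefore $\Phi-L$ is an analytic function divided by a power of $s$. For each fixed $\pp$ it is $O(s^2)$ along the sequence $s=1/\sqrt n$, so its Laurent coefficients of order less than $2$ vanish.
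\end{proof}

\subsection{Solution of the equations}

\begin{prop}\label{prop:sol}
There is an analytic curve $\pp(s)$, defined near $s=0$, such that $L(\pp(s),s)=O(s^2)$ and the matrices $\WW(\pp(s),s)$ form a family of critical points of the given type. Any family of that type agrees with this one for large $k$.
\end{prop}

\begin{proof}
The system $L(\pp,0)=0$ is lower triangular in $(y_1,\rho,g,y_2,\kappa)$, with constant diagonal $1,1,\frac\pi2,1,\mu$. It therefore has a unique solution $\pp_0$ and an invertible Jacobian. At $\pp_0$ we have $g=\frac2\pi(b+a\mu)>0$. By Proposition~\ref{prop:tri}, the implicit function theorem applies to $\Phi$ at $(\pp_0,0)$ and gives $\pp(s)$. The resulting family has the given type by~\eqref{eq:xi}.

Conversely, any family of the given type is nearly diagonal. Since $\GG=0$, \eqref{eq:Gexp} gives $z_\ell=O(t)$ for all $\ell$, and then~\eqref{eq:Pexp} gives $R=O(t)$. So the coordinates $\pp$ of the family are bounded, and its members are $\WW(\pp,s)$ for large $k$. By Proposition~\ref{prop:tri}, $L(\pp,0)=O(s)$, and so $\pp\to\pp_0$. Local uniqueness in the implicit function theorem gives $\pp=\pp(s)$ for large $k$.
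\end{proof}

We find $\pp(s)$ modulo $s^2$ by solving $L_1=0,\dots,L_5=0$ in order. The first four equations give
\begin{equation}\label{eq:sol1}
y_1=-a(\mu-as),\qquad \rho=-\tfrac23as,\qquad g=g_2+g_3s,\qquad y_2=\eps g-\tfrac\pi2b,
\end{equation}
where
\begin{equation}\label{eq:sol2}
g_2=\tfrac2\pi(b+a\mu),\qquad g_3=\tfrac2\pi(g_2^2-a^2).
\end{equation}
Using $L_3$ and $L_4$ to eliminate $y_1$ and $y_2$, the last equation becomes
\[
\mu\kappa=\tfrac\pi4g^2+g-\tfrac23sg^3-\rho-\big(\tfrac\pi2+1\big)b .
\]
Hence $\kappa=\kappa_0+\kappa_1s$ modulo $s^2$, where
\begin{equation}\label{eq:sol3}
\mu\kappa_0=\tfrac\pi4g_2^2+g_2-\big(\tfrac\pi2+1\big)b,\qquad
\mu\kappa_1=\big(\tfrac\pi2g_2+1\big)g_3-\tfrac23g_2^3+\tfrac23a .
\end{equation}

\subsection{The equations for type A}\label{sec:A}
A matrix of type A consists of the upper left block alone. Accordingly, take $n=k$, $(\eps,a,b)=(-1,2,0)$ and $\pp=(y_1,\rho)$. The formulas for $m,r_1,\lambda,\xi_1,\xi_2$ in~\eqref{eq:chart} and~\eqref{eq:xi} hold with $g=\kappa=\xi_3=0$, and the critical point equations are $G_{12}=P_1=0$. The proof of Proposition~\ref{prop:tri}, with the terms from the last row and column deleted, gives $t^{-1}(G_{12},P_1)=(L_1,L_2)+O(s^2)$, with analytic remainder. These two equations are triangular in $(y_1,\rho)$. So Proposition~\ref{prop:sol} holds for type A, with $y_1$ and $\rho$ as in~\eqref{eq:sol1}.

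\section{Asymptotics in $k$ for the three families}\label{sec:asym}

By Proposition~\ref{prop:sol} and~\eqref{eq:chart}, the entries $\xi_i$ of each family are analytic functions of $s$ near $0$. For type A, $s=k^{-1/2}$. For types I and II, $s=k^{-1/2}(1-k^{-1})^{-1/2}$, which is analytic in $k^{-1/2}$. In all cases, then, the $\xi_i$ are power series in $k^{-1/2}$ that converge for large $k$.

Since $s^j=k^{-j/2}(1+O(k^{-1}))$, passing from $s$ to $k^{-1/2}$ preserves the leading coefficient of a series and the next one. The only correction needed below is for type I, where $at=2k^{-1}+2k^{-2}+O(k^{-3})$.

\subsection{Critical points of type II}

\begin{thm}[{\cite[Theorem 8.1]{AF}}]\label{thm:II}
There is a family of critical points of type II, unique for large $k$. For large $k$ it is given by convergent series
\begin{gather*}
\xi_1=1+\sum_{j\ge4}c_jk^{-\frac j2},\qquad \xi_2=\sum_{j\ge4}e_jk^{-\frac j2},\qquad \xi_5=-1+\sum_{j\ge2}d_jk^{-\frac j2},\\
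\xi_3=\sum_{j\ge2}f_jk^{-\frac j2},\qquad \xi_4=\sum_{j\ge2}g_jk^{-\frac j2},
\end{gather*}
where
\begin{align*}
c_4&=\frac8\pi, & e_4&=-\frac4\pi, & d_2&=2+\frac{8(\pi+1)}{\pi^2}, & f_2&=2, & g_2&=\frac4\pi,\\
c_5&=-\frac{320}{3\pi^3(\pi-2)}, & e_5&=-\frac{32}{\pi^3}, & d_3&=\frac{64\pi-768}{3\pi^4(\pi-2)}, & f_3&=0, & g_3&=\frac{32}{\pi^3}.
\end{align*}
\end{thm}

\begin{proof}
Only the coefficients remain to be found. Take $(\eps,a,b)=(1,0,2)$. Then~\eqref{eq:sol2} gives $g_2$ and $g_3$. By~\eqref{eq:sol3}, $\mu\kappa_0=\frac8\pi-\pi-2$ and $\mu\kappa_1=\frac{160}{3\pi^3}$, so
\[
\kappa_0=-2-\frac8\pi,\qquad \kappa_1=\frac{320}{3\pi^3(\pi-2)} .
\]
Since $y_1,\rho=O(t)$, equations~\eqref{eq:xi} read
\begin{align*}
\xi_1&=1-(\kappa+2)t^2+O(t^3), & \xi_2&=-gt^2+O(t^3),\\
\xi_5&=-1+\big(\tfrac12g^2-\kappa\big)t+O(t^2), & \xi_3&=2t+O(t^2),
\end{align*}
and $\xi_4=gt$. Hence $(c_4,c_5)=(-\kappa_0-2,-\kappa_1)$, $(e_4,e_5)=(-g_2,-g_3)$, $(f_2,f_3)=(2,0)$ and $(d_2,d_3)=(\frac12g_2^2-\kappa_0,\ g_2g_3-\kappa_1)$. These are the stated values.
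\end{proof}

\subsection{Critical points of type A}

\begin{prop}[{cf.~\cite[Proposition 8.2]{AF}}]\label{prop:A}
There is a family of critical points of type A, unique for large $k$. For large $k$ it is given by convergent series in $k^{-1/2}$ that begin
\begin{align*}
\xi_1&=-1+2k^{-1}+\big(\tfrac8\pi-4\big)k^{-2}+\big(\tfrac{16}\pi+\tfrac43\big)k^{-\frac52}+\cdots,\\
\xi_2&=2k^{-1}+\big(\tfrac4\pi-2\big)k^{-2}+\tfrac8\pi k^{-\frac52}+\cdots.
\end{align*}
\end{prop}

\begin{proof}
Modulo $s^2$, \eqref{eq:sol1} gives $e=\frac2\pi y_1=\frac4\pi-2+\frac8\pi s$ and $c=2e-\rho=2e+\frac43s$. Substitute in~\eqref{eq:xi}.
\end{proof}

\subsection{Critical points of type I}

\begin{prop}[{cf.~\cite[Proposition 8.3]{AF}}]\label{prop:I}
There is a family of critical points of type I, unique for large $k$. For large $k$ it is given by convergent series
\begin{gather*}
\xi_1=-1+2k^{-1}+\sum_{j\ge4}c_jk^{-\frac j2},\qquad \xi_2=2k^{-1}+\sum_{j\ge4}e_jk^{-\frac j2},\\
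\xi_3=\sum_{j\ge4}f_jk^{-\frac j2},\qquad \xi_4=\sum_{j\ge2}g_jk^{-\frac j2},\qquad \xi_5=1+\sum_{j\ge2}d_jk^{-\frac j2},
\end{gather*}
where, with $\kappa_1=\frac{64-24\pi^3}{3\pi^3(\pi-2)}$,
\begin{align*}
g_2&=2-\tfrac4\pi, & g_3&=\tfrac{32(1-\pi)}{\pi^3},\\
d_2&=\tfrac{8(\pi-1)}{\pi^2}, & d_3&=\kappa_1-g_2g_3\approx-4.79875,\\
e_4&=\tfrac8\pi-2, & e_5&=\tfrac8\pi-g_3,\\
c_4&=\tfrac{16}\pi-4, & c_5&=2e_5+\tfrac43+\kappa_1\approx4.44169,\\
f_4&=\tfrac{16}{\pi^2}-\tfrac{12}\pi, & f_5&=-\tfrac2\pi g_3-d_3\approx6.20583 .
\end{align*}
\end{prop}

\begin{proof}
Take $(\eps,a,b)=(-1,2,0)$. Then~\eqref{eq:sol2} gives $g_2$ and $g_3$, and~\eqref{eq:sol3} gives $\kappa_0=2$ and $\mu\kappa_1=\frac{32}{3\pi^3}-4$. Modulo $s^2$ we have
\[
d=\kappa-\tfrac12g^2,\qquad e=-2g_2+\big(\tfrac8\pi-g_3\big)s,\qquad c=2e+\tfrac43s+\kappa,\qquad y_2=-g .
\]
Substitute in~\eqref{eq:xi}, recalling that the term $at$ adds $2$ to each of $c_4$ and $e_4$.
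\end{proof}

\begin{rem}
In~\cite{AF} the coefficients $c_5,d_3,f_5$ for type I are given numerically, and they agree with the closed forms above. The lower limits of the sums for $\xi_3$ and $\xi_4$ are interchanged in the statement there, as its list of coefficients shows. \rend
\end{rem}

\subsection{Decay of critical values}
The leading terms below are those of~\cite[\S 8]{AF}. The second terms appear in~\cite{AF21,Arj}.

\begin{thm}\label{thm:loss}
Along the family of type II,
\[
\FF=\Big(\frac12-\frac2{\pi^2}\Big)k^{-1}-\frac{32}{3\pi^4}k^{-\frac32}+O(k^{-2}).
\]
Along the families of types A and I, $\FF=\frac12-\frac1\pi-\frac4{3\pi}k^{-\frac12}+O(k^{-1})$.
\end{thm}

\begin{proof}
Substituting $\sum_jH(u_{ij})=k+\mu-D_i$ and $\sum_ir_i=k+R$ in~\eqref{eq:F} gives the identity
\[
4\pi\FF=\frac2\pi\|\zz\|^2+R^2+\mu\sum_i(r_i-1)^2+\sum_{i\ne j}r_ir_j\big(H(q_{ij})-1\big)+2\sum_ir_iD_i .
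\]
We estimate the five terms using~\eqref{eq:D}, \eqref{eq:q} and~\eqref{eq:beta}. For types A and I, the first four are $O(t)$ and the last is $4\mu-\frac{16}3s+O(t)$, as required.

For type II, $y_1=O(t)$, so the first three terms are $O(t^2)$. Up to $O(t^2)$, the fourth is $t(g-2)^2$ and the last is $t(4\mu+\mu g^2-\frac23sg^3)$. Therefore
\[
4\pi\FF=t\Big[2\pi-\frac8\pi+\frac\pi2\Big(g-\frac4\pi\Big)^2-\frac23sg^3\Big]+O(t^2).
\]
The result follows since $g=\frac4\pi+O(s)$.
\end{proof}

\section{Discussion}

The proof accounts for two features of the series. The types differ only in the signs chosen for the square roots in~\eqref{eq:chart}. The odd powers of $1/\sqrt k$ come from the sines $\beta_i$: the formulas~\eqref{eq:chart} are analytic in $1/k$, but a row with about $k$ entries of size $1/k$ makes an angle of order $1/\sqrt k$ with its axis, and $H$ has a term that is cubic in this angle.

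Uniqueness among regular families with prescribed fractional exponents is stated in~\cite[Theorem 2]{AF22}. The uniqueness in Proposition~\ref{prop:sol} assumes the bounds of Definition~\ref{def:types} and no series expansion.

As in~\cite{AF}, convergence is proved for sufficiently large $k$. We do not address the suggestion made there that the series converge for all $k\ge3$. For the fact that the critical points are local minima, which is not used here, see~\cite{AF20}.

\end{document}
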